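# Proximal Causal Learning with Kernels: The Double Sum Is Worth a Squared Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel proxy variable (KPV) estimator of Mastouri et al. (2021) expands the bridge function in a double sum, which pairs every observed covariate with every observed outcome proxy. Their moment restriction estimator (PMMR), kernel adversarial estimators and two earlier two-stage algorithms use a single sum over the observations. We determine how much this difference can cost. In a model with $d$ strata and a $d$-dimensional proxy, KPV learns the bridge function and the average treatment effect from $O(d\log d)$ samples. Single sums need order $d^2$ samples even to approximate the bridge function, for every kernel and every choice of coefficients, and the exponent two is the largest possible. Below $d^2$ samples, PMMR with standard kernels is no better in the worst case than ignoring the confounder, whatever its instrument kernel and regularization. A kernel doubly robust correction does not repair it. When both representations use the same kernels, the gap can be exponential.

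## 1. Introduction

When a confounder is hidden, two proxies for it can still identify an average treatment effect (ATE). One solves an integral equation for a *bridge function* $h$, and then averages $h$ over the population (Miao et al., 2018).

Mastouri et al. (2021) gave two kernel estimators of $h$, the two-stage KPV and the single-stage PMMR. They proved a rate for each, and showed that the two population objectives have the same minimizers (their Proposition 4). The solutions nevertheless have different forms (their Remark 2). PMMR combines features of the observed triples $(a_i,x_i,w_i)$. KPV combines features of all recombined triples $(\tilde a_j,\tilde x_j,w_i)$, most of which were never observed. In their Appendix B.4, they call a single-sum two-stage algorithm of Singh (2020) incomplete, because its span is too small to contain the KPV solution. This rank argument leaves open whether any accuracy is lost.

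To our knowledge, later work has not settled the question. Meunier et al. (2024) prove minimax optimality of kernel two-stage regression without covariates, where the two forms coincide. Shen et al. (2025) allow covariates, but their lower bound applies to all estimators alike. Olivas-Martinez and Rotnitzky (2025) compare PMMR with the kernel adversarial estimators of Dikkala et al. (2020), Kallus et al. (2021) and Ghassami et al. (2022) through upper bounds.

To see why the form might matter, consider $n$ patients in $d$ hospitals, each with a panel $W$ of $d$ laboratory values. One unknown direction of the panel reflects the patient's frailty $U$, and the effect of frailty differs between hospitals. A double sum can describe that direction in every hospital using all $n$ panels. A single sum must build each hospital's own effect from that hospital's $n/d$ panels, which are too few until $n$ is of order $d^2$.

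In this work we prove (a) a nearly quadratic separation between KPV and all single sums, whether fitted in one stage or two; (b) a sharp $d^2$ threshold for PMMR and its relatives, which even oracle instruments cannot lower; (c) a converse, showing that no approximation gap against the best kernel exceeds a square; and (d) an exponential separation for fixed kernels and scalar variables.

Several ingredients are known. Theorem 2 uses the dimension argument of Barron (1993), as presented by Hsu (2025). Theorem 3 is related to the polynomial barrier for kernel regression (Ghorbani et al., 2021; Donhauser et al., 2021), and Theorem 4 to the limited reach of smooth kernels at polynomial norm (Belkin, 2018). The idea that a second view of the data can supply features appears in Kakade and Foster (2007). What is new is that unmodified KPV passes these barriers, and that they bind its competitors even for a scalar causal effect.

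## 2. Background

### 2.1 Proxy Variables and Bridge Functions

We observe a treatment $A\in\{0,1\}$, a covariate $X$, proxies $Z$ and $W$, and an outcome $Y$, with joint law $\rho$. A bridge function solves
$$\mathbb E[Y-h(A,X,W)\mid A,X,Z]=0.$$
Untreated outcomes are zero in our examples. We therefore write $h(x,w)$ for $h(1,x,w)$, and the ATE is $\beta=\mathbb E[Y\mid do(A=1)]$. A candidate $g$ has plug-in estimate and risk
$$\beta[g]=\int g\,d\rho_{XW},\qquad R(g)=\mathbb E\big[A\,\big(\mathbb E[Y-g(X,W)\mid A,X,Z]\big)^2\big].$$
Replacing the integral by an average over $n_t$ independent test points adds $O_p(n_t^{-1/2})$ to our bounds for KPV. By Jensen's inequality, it cannot reduce the mean absolute error of any estimator.

### 2.2 Single Sums and Double Sums

Write $\phi$ for feature maps and $\mathcal H$ for reproducing kernel Hilbert spaces (RKHS). KPV uses two independent samples, here both of size $n$. Stage 1 computes $\hat\mu(a,x,z)\in\mathcal H_{\mathcal W}$ by ridge regression of $\phi(w_i)$ on $(a_i,x_i,z_i)$, with kernel $k_Ak_Xk_Z$ and parameter $\lambda_1$. Stage 2 minimizes
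$$\frac1n\sum_j\big(\tilde y_j-\langle h,\phi(\tilde a_j,\tilde x_j)\otimes\hat\mu(\tilde a_j,\tilde x_j,\tilde z_j)\rangle\big)^2+\lambda_2\|h\|_{\mathcal H}^2 .$$
We run it with indicator kernels on the binary variables $A$ and $Z$, and with the same $k_X$ in both stages. The solution is a *double sum*,
$$\hat h(x,w)=\sum_{i,j}\alpha_{ij}\,k_X(\tilde x_j,x)\,k_W(w_i,w).$$
Implementations with fewer parameters (Singh, 2020, third version; Xu and Gretton, 2023) compute the same function.

**Definition 1.** A *single sum* for a kernel $l$ on $\mathcal X\times\mathcal W$ is a function $\sum_{i=1}^n\alpha_i\,l((x_i,w_i),\cdot)$. The coefficients may depend arbitrarily on the data and on $\rho$.

A factor $k_A(a_i,1)$ is absorbed in $\alpha_i$. The two-stage algorithms in the first two versions of Singh (2020) return single sums. By the representer theorem, so do the following estimators.

**Definition 2.** A *moment estimator* for $l$ is the treated part of a minimizer, over the RKHS of $k_Al$, of
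$$\ell\big((y_i-h(a_i,x_i,w_i))_{i\le n}\big)+\lambda\|h\|_{\mathcal H}^2 .$$
Here $\lambda>0$, $k_A(a,a)=1$, and $\ell:\mathbb R^n\to\mathbb R$ is any function that is smallest at $0$.

PMMR has $\ell(r)=r^\top Mr/n^2$, where $M$ is the instrument Gram matrix. Adversarial estimators with an RKHS penalty on $h$ are also of this form. The loss may depend on the data and on $\rho$, so learned and optimal instruments are included.

A rule with this much freedom could compute the ATE by another method and add it to $\hat h$ as a constant. Our lower bounds for the ATE exclude this through the following property.

**Definition 3.** An estimator $\hat h$ is *arm-wise* if it is unchanged when one orthogonal map is applied to the proxies $w_i$ of all untreated units.

Every estimator fitted on the treated units alone is arm-wise. So is every estimator that sees the untreated proxies only through their mutual distances, such as cross-validated PMMR with an indicator kernel on $A$ and a radial kernel on $W$.

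### 2.3 The Model

Let $A$, $X$ and $Z\in\{\pm1\}$ be independent and uniform, and let $G$ be the standard Gaussian measure on a Euclidean space $\mathcal W$. The parameters are functions $f,b:\mathcal X\to[-1,1]$, a unit vector $\theta$ and a sign $\tau$. The confounder $U\in\{\pm1\}$ and the remaining variables satisfy
$$
\begin{aligned}
&\mathbb E[U\mid A=1,x,z]=z/2,\qquad \mathbb E[U\mid A=0,x,z]=\tau\,(z+b(x))/4,\\
&\rho(dw\mid u,a,x,z)=(1+u\sin\langle\theta,w\rangle)\,G(dw),\qquad Y=A\,(f(X)U+\varepsilon),
\end{aligned}\tag{1}
$$
where $\varepsilon$ is independent and uniform on $[-1,1]$. The causal order is $U,X,Z,A$.

The proximal independence and completeness conditions hold (Appendix A), $|Y|\le2$, and $\mathbb P(A=1\mid U,X,Z)\in[1/4,3/4]$. The ATE is $\beta=\frac\tau8\mathbb E[bf]$, whereas the unadjusted mean $\mathbb E[Y\mid A=1]$ is $0$.

Given $A=1$, the pair $(X,W)$ has law $Q=\text{uniform}\times G$ for all parameter values. Let $\|\cdot\|_2$ be the $L^2(Q)$ norm, and put
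$$g_0(x)=\int g(x,w)\,dG,\qquad g_1(x)=\int g(x,w)\sin\langle\theta,w\rangle\,dG,\qquad B(g)=\mathbb E[b(X)g_1(X)].$$

**Lemma 1.** *For $g\in L^2(Q)$,*
$$R(g)=\tfrac12\|g_0\|_2^2+\tfrac18\|g_1-f\|_2^2,\qquad \beta[g]=\mathbb E[g(X,W)\mid A=1]+\tfrac\tau8B(g).$$
*In particular $|\beta[g]-\beta|\le2R(g)^{1/2}$. If $\hat h$ is arm-wise, then for all $u>0$,*
$$\max_\tau\mathbb P_\tau\big(|\beta[\hat h]-\beta|\ge u/8\big)\ge\tfrac12\,\mathbb P_{+}\big(|B(\hat h)-\mathbb E[bf]|\ge u\big).$$

Thus $\tau B(\hat h)/8$ is the entire correction for confounding that $\hat h$ makes.

Let $\nu_0=\int\phi(w)\,dG$ and $\nu_1=\int\phi(w)\sin\langle\theta,w\rangle\,dG$. For the kernels used by KPV below, these vectors are nonzero, and they are orthogonal by the symmetry $w\mapsto-w$. Hence
$$h(x,w)=f(x)\,\nu_1(w)/\|\nu_1\|^2\tag{2}$$
is a bridge function. It is not the only one, so the uniqueness condition of Mastouri et al. (their Assumption 10) does not hold. By Lemma 1, every bridge function gives the correct ATE.

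## 3. A Quadratic Separation

In this section $\mathcal X=\{1,\dots,d\}$ with $d$ even, and $\mathcal W=\mathbb R^d$. The function $b=f$ takes each of the values $\pm1$ on half of $\mathcal X$. Then $\beta=\tau/8$, and every bridge function has $B=1$. Limits are taken as $d\to\infty$ with $n=n(d)$, and $C,c$ denote positive constants.

We say that an estimate $\hat\beta$ *remains confounded* if
$$\liminf_{d\to\infty}\ \max_\tau\ \mathbb P_\tau(|\hat\beta-\beta|\ge u)\ge\tfrac12\qquad\text{for every }u<\tfrac18 .$$
The value $1/8$ is the error of the unadjusted mean.

### 3.1 Kernel Proxy Variable (KPV)

We give KPV the kernels
$$k_X(x,x')=\tfrac12(1+\mathbb 1\{x=x'\}),\qquad k_W(w,w')=\exp(-|w-w'|^2/2d).\tag{3}$$
Both are Gaussian kernels at the scale of the median heuristic, the first on one-hot codes. Neither depends on $f$, $\theta$ or $\tau$.

**Theorem 1.** *Let $n\ge100\,d\log d$, $\lambda_1=(d/n)^{1/4}$ and $\lambda_2=1/(nd)$. The bridge function (2) has $\|h\|_2\le C$, and uniformly in $f,\theta,\tau$, KPV satisfies*
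$$\|\hat h-h\|_2+|\beta[\hat h]-\beta|=O_p\big((d/n)^{1/4}\big).$$

The proof is in Appendix B. Here $\|h\|_{\mathcal H}^2\asymp d^2$, so KPV succeeds with far fewer than $\|h\|_{\mathcal H}^2$ samples. The usual analysis multiplies the Stage 1 error by $\|h\|_{\mathcal H}$ and gives nothing in this range. We instead treat that error as a small relative perturbation of Stage 2.

### 3.2 Single Sums and Proxy Maximum Moment Restriction (PMMR)

**Theorem 2.** *For every bounded kernel $l$ and every $n$, there are $f$ and $\theta$ with the following property. For both $\tau$ and all $\delta>0$, with probability at least $1-\delta-e^{-n/2}$, every single sum for $l$ satisfies*
$$|B(\hat h)|\le\frac{\sqrt{2n/\delta}}{d}\,\|\hat h\|_2 .$$
*Consequently, if $n=o(d^2)$:*

*(i) every bridge function of bounded $L^2$ norm is at $L^2$ distance at least $1-o_p(1)$ from the whole space of single sums;*

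*(ii) $\beta[\hat h]$ remains confounded for every arm-wise single sum with $\|\hat h\|_2=O_p(1)$.*

Part (i) also covers kernel regression on the noiseless labels $h(x_i,w_i)$. KPV therefore learns $h$ from confounded, indirect data sooner than regression with any fixed kernel can learn it from its own values.

For moment estimators we can drop the norm condition, and let the kernel be tuned. The reason is that they never have a larger norm than an interpolant of the raw outcomes.

**Lemma 2.** *Let $L$ be the Gram matrix of $l$ on $(x_i,w_i)_{i\le n}$. Every moment estimator for $l$ satisfies $\|\hat h\|_{\mathcal H}^2\le\sum_iy_i^2/\lambda_{\min}(L)$.*

Let $\mathcal K_\kappa$ consist of the products $k_Xk_W$ in which

- $k_X=1-\varrho+\varrho\,\mathbb 1\{x=x'\}$ with $0<\varrho\le1$, and
- $k_W$ is a mixture of kernels $\exp(-(w-w')^\top T(w-w'))$, with each $T\succ0$ of condition number at most $\kappa$.

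The class $\mathcal K_1$ already contains the Gaussian, Laplace and Matérn kernels at all bandwidths.

**Theorem 3.** *(i) Let $n\le d^2/8$, and let $f,\theta,\tau$ be arbitrary. With probability $1-o(1)$, simultaneously for all kernels in $\mathcal K_\kappa$, all losses $\ell$ and all $\lambda$, every moment estimator satisfies*
$$|B(\hat h)|\le60\sqrt{\kappa n}/d .$$
*If $\kappa n=o(d^2)$, then $R(\hat h)\ge\frac18-o_p(1)$, where $\frac18$ is the risk of the zero function. If $\hat h$ is also arm-wise, then $\beta[\hat h]$ remains confounded.*

*(ii) Let $n/d^2\to\infty$. PMMR with indicator kernels on $A,X,Z$, with $k_W$ from (3) and with $\lambda=1/(nd)$ satisfies $R(\hat h)^{1/2}+|\beta[\hat h]-\beta|=O_p(d/\sqrt n)$.*

A common remedy for a poor $\hat h$ is to add a correction based on a treatment bridge function (Cui et al., 2024). One exists in our model, namely $q(x,z)=2+\tau f(x)z/2$. Consider kernel estimators of the type studied by Kallus et al. (2021) and Olivas-Martinez and Rotnitzky (2025):
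$$\hat q\in\arg\min_q\Big\{\Omega(q)+\max_{g\in\mathcal H}\Big[\sum_i(a_iq(x_i,z_i)-1)g(x_i,w_i)-\gamma\sum_ia_ig(x_i,w_i)^2-\gamma'\|g\|_{\mathcal H}^2\Big]\Big\}.$$
Here $\mathcal H$ has the product kernel from (3). The convex penalty $\Omega$ and the numbers $\gamma\ge0$, $\gamma'>0$ are arbitrary but nonrandom. The doubly robust estimate is
$$\hat\beta_{\rm dr}=\beta[\hat h]+\int a\,\hat q(x,z)\,(y-\hat h(x,w))\,d\rho .$$

**Proposition 1.** *Let $100\,d\log d\le n=o(d^2)$. Suppose that $\hat h$ is arm-wise, that $B(\hat h)=o_p(1)$ as in Theorems 2 and 3, and that $R(\hat h)=O_p(1)$. Then $\hat\beta_{\rm dr}$ remains confounded.*

The proofs for this subsection are in Appendix C.

### 3.3 Connection Between the Two Representations

The next result limits any separation in approximation power. It holds for every atomless law $Q$ on a Polish space $\mathcal X\times\mathcal W$. For samples from $Q$, let $\mathcal D_n$ be the space of double sums for given bounded kernels, and let $\mathcal S_m(l)$ be the space of single sums on $m$ points. Distances are in $L^2(Q)$.

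**Proposition 2.** *(i) For every $n$ and $\delta>0$ there is a bounded kernel $l$ such that, almost surely, for all $h\in L^2(Q)$,*
$$\operatorname{dist}(h,\mathcal S_{2n^2}(l))\le\big(2\,\mathbb E\operatorname{dist}^2(h,\mathcal D_n)\big)^{1/2}+\delta\|h\|_2 .$$
*(ii) If $l\le1$ and $h$ is in the RKHS of $l$, then $\mathbb E\operatorname{dist}^2(h,\mathcal S_n(l))\le\|h\|_{\mathcal H}^2/n$.*

See Appendix D for the proof. By (i), the gap between Theorem 1 and Theorem 2(i) is the largest possible, up to logarithms. Part (ii) is standard. It explains why the gap is invisible in rates that treat $\|h\|_{\mathcal H}$ as a constant, as those of Mastouri et al. do.

## 4. An Exponential Separation

Proposition 2(i) lets the single sum change its kernel. If it cannot, the gap may be far larger, even in dimension one.

In model (1), let $\mathcal X=\mathbb R/2\pi\mathbb Z$, $\mathcal W=\mathbb R$ and $\theta=1$. Write $\langle j\rangle=1+|j|$, and let $f_j$ be the Fourier coefficients of $f$. Assume that $\|f\|_{H^s}^2=\sum_j\langle j\rangle^{2s}|f_j|^2\le1$ for some $s>1$. Take
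$$k_W(w,w')=e^{-|w-w'|},\qquad k_X(x,x')=\sum_{j\in\mathbb Z}\sigma_je^{\mathrm ij(x-x')},$$
where $r\ge s$ and either $\sigma_j=e^{-|j|}\langle j\rangle^{-2r}$ (analytic kernel) or $\sigma_j=\langle j\rangle^{-2r}$ (Sobolev kernel). The bridge function need not lie in the RKHS.

**Theorem 4.** *(i) Let $\lambda_1=n^{-1/2}$ and $\lambda_2=\sigma_J$ with $J=\lceil n^{1/(2s+1)}\rceil$. For either kernel, uniformly in $f,b,\tau$, KPV satisfies $\sup|\hat h|=O_p(1)$ and*
$$R(\hat h)^{1/2}+|\beta[\hat h]-\beta|=O_p\big(n^{-s/(2s+1)}\big).$$

*(ii) Fix $p>0$, take the analytic kernel, and consider single sums for $k_Xk_W$ with $\|\hat h\|_2\le n^p$. There is one fixed $f$ for which, with probability $1-o(1)$, all of them have*
$$R(\hat h)\ge c\,(\log n)^{-2s-1}.$$
*Every arm-wise estimator that is of this kind with probability $1-o(1)$, uniformly in the parameters, satisfies*
$$\sup_{f,b,\tau}\mathbb P\big(|\beta[\hat h]-\beta|\ge c\,(\log n)^{-s}\big)\ge\tfrac12-o(1).$$
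*For the Sobolev kernel, the last bound holds with $n^{-s(p+7)/(2r-s)}$ in place of $(\log n)^{-s}$.*

*(iii) With probability $1-o(1)$, every moment estimator for $k_Xk_W$ has $\|\hat h\|_2\le n^3$, so (ii) applies to all of them.*

KPV thus attains the usual regression rate for smoothness $s$, with samples of equal size in the two stages. With the same analytic kernel, PMMR needs $\exp(c\,\epsilon^{-1/s})$ samples for accuracy $\epsilon$. The proofs are in Appendices B.3 and C.4.

## 5. Conclusion

The double sum of Mastouri et al. has statistical value. It can be worth a squared sample size against the best single-sum kernel, and an exponential one against the same kernel. No choice of instruments, weights or regularization closes the gap for PMMR.

These results concern classes of estimators on constructed models, and they do not show that KPV is always preferable. In our models the treated first stage does not vary with $X$, which is what makes pooling profitable. The ridge parameters of KPV are set by theory. We have not analyzed their cross-validation, and our lower bounds do not cover feature maps learned freely from the data.

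## References

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

Belkin, M. Approximation beats concentration? An approximation view on inference with smooth radial kernels. arXiv:1801.03437, 2018.

Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. Semiparametric proximal causal inference. *JASA*, 2024.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. Minimax estimation of conditional moment models. arXiv:2006.07201, 2020.

Donhauser, K., Wu, M., and Yang, F. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244, 2021.

Ghassami, A., Ying, A., Shpitser, I., and Tchetgen Tchetgen, E. Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. *AISTATS*, 2022.

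Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

Hsu, D. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

Kakade, S. M. and Foster, D. P. Multi-view regression via canonical correlation analysis. *COLT*, 2007.

Kallus, N., Mao, X., and Uehara, M. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021.

Mastouri, A., Zhu, Y., Gultchin, L., Korba, A., Silva, R., Kusner, M. J., Gretton, A., and Muandet, K. Proximal causal learning with kernels: Two-stage estimation and moment restriction. *ICML*, 2021. arXiv:2105.04544.

Meunier, D., Li, Z., Christensen, T., and Gretton, A. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

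Olivas-Martinez, A. and Rotnitzky, A. Source-condition analysis of kernel adversarial estimators. arXiv:2508.17181, 2025.

Shen, Z., Chen, Z., Meunier, D., Steinwart, I., Gretton, A., and Li, Z. Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404, 2025.

Singh, R. Kernel methods for unobserved confounding: Negative controls, proxies, and instruments. arXiv:2012.10315, 2020.

Xu, L. and Gretton, A. Kernel single proxy control for deterministic confounding. arXiv:2308.04585, 2023.

## A. Properties of the Model

**Identification.** The conditions $Y\perp Z\mid A,U,X$ and $W\perp(A,Z)\mid U,X$ are immediate from (1).

Every function of $U$ is affine, and $\mathbb E[U\mid a,x,z]$ differs between the two values of $z$. So $Z$ is complete for $U$ given each $(a,x)$.

Next, $\rho(z\mid a,x,w)$ is proportional to $1+\mathbb E[U\mid a,x,z]\sin\langle\theta,w\rangle$. If $\mathbb E[g(Z)\mid a,x,w]=0$ for almost all $w$, then $\sum_zg(z)=\sum_zg(z)\mathbb E[U\mid a,x,z]=0$, and so $g=0$.

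**Proof of Lemma 1.** We have $\mathbb E[g(X,W)\mid u,a,x,z]=g_0(x)+ug_1(x)$. Hence
$$\mathbb E[Y-g\mid A=1,x,z]=-g_0(x)+\tfrac z2(f-g_1)(x),$$
which gives the formula for $R$. The formula for $\beta[g]$ follows from $\mathbb E[U\mid x]=\tau b(x)/8$. Then $|\beta[g]-\beta|\le\|g_0\|_2+\frac18\|g_1-f\|_2\le2R(g)^{1/2}$.

Apply the map $(U,W)\mapsto(-U,\,W-2\langle\theta,W\rangle\theta)$ to every untreated unit. It turns a sample with $\tau=+1$ into a sample with $\tau=-1$. We call this the *mirror coupling*. An arm-wise $\hat h$ is the same on both samples, so its two signed errors differ by $\frac14(B(\hat h)-\mathbb E[bf])$. When $|B(\hat h)-\mathbb E[bf]|\ge u$, at least one of the errors has size $u/8$ or more. ∎

**A Gaussian integral.** Let $k_W=\exp(-(w-w')^\top T(w-w'))$. This kernel equals $\mathbb E\,e^{\mathrm i\langle\omega,w-w'\rangle}$ with $\omega\sim\mathcal N(0,2T)$. Therefore $\|\nu_0\|^2=\mathbb E\,e^{-|\omega|^2}$ and $\|\nu_1\|^2=e^{-1}\mathbb E[e^{-|\omega|^2}\sinh^2\langle\theta,\omega\rangle]$. Absorbing $e^{-|\omega|^2}$ into the Gaussian density gives
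$$\|\nu_0\|^2=\det(I+4T)^{-1/2},\qquad\|\nu_1\|^2=\frac{e^{v}-1}{2e}\,\|\nu_0\|^2,\qquad v=\theta^\top4T(I+4T)^{-1}\theta.\tag{4}$$
For the kernel in (3), $\|\nu_0\|^2\ge1/e$ and $\|\nu_1\|^2\asymp1/d$.

For that kernel, $\phi$ is $d^{-1/2}$-Lipschitz. The Gaussian Poincaré inequality then gives
$$\operatorname{Var}_G(g)\le\|g\|^2/d\qquad(g\in\mathcal H_{\mathcal W}).\tag{5}$$
Since $\nu_1$ has $G$-mean zero, $\|h\|_2^2\le1/(d\|\nu_1\|^2)\le C$.

## B. Kernel Proxy Variable

### B.1 A perturbation lemma

We work in the treated arm, and regard functions of $(x,w)$ as $\mathcal H_{\mathcal W}$-valued functions of $x$. The true regression function and conditional mean embedding are $F(x,z)=f(x)z/2$ and $\mu_z=\nu_0+z\nu_1/2$.

The vectors
$$\mu_z^\vee=\frac{\nu_0}{2\|\nu_0\|^2}+\frac{z\,\nu_1}{\|\nu_1\|^2}$$
satisfy $\langle\mu_z^\vee,\mu_{z'}\rangle=\mathbb 1\{z=z'\}$. The orthogonal projection onto $\mathcal E=\operatorname{span}(\nu_0,\nu_1)$ is $\Pi=\sum_z\mu_z^\vee\langle\mu_z,\cdot\rangle$, and $h=\sum_zF(\cdot,z)\mu_z^\vee$.

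Suppose that the Stage 1 output is written as
$$\hat\mu(x,z)=t(x,z)\,\big(\mu_z+\Delta(x,z)\big)$$
with nonzero scalars $t(x,z)$. Put $N(x)=\sum_z\Delta(x,z)\langle\mu_z^\vee,\cdot\rangle$. Let $N$ and $N^*$ denote pointwise multiplication by $N(x)$ and by its adjoint. With the fitted values $\hat F(x,z)=\langle\hat h(x),\hat\mu(x,z)\rangle$, define
$$\hat g=\sum_z(\hat F/t)(\cdot,z)\,\mu_z^\vee=(\Pi+N^*)\hat h .$$
Conversely, if $\sup_x\|N(x)\|<1$, any prescribed values $F^\circ$ are the fitted values of the $\mathcal E$-valued function
$$h^\circ=(I+N^*)^{-1}\sum_z(F^\circ/t)(\cdot,z)\,\mu_z^\vee.\tag{6}$$

Let $K$ map an $\mathcal H_{\mathcal W}$-valued measure $\omega$ to $\int k_X(\cdot,x)\,d\omega(x)$. Then $KNK^{-1}$ maps $K\omega$ to $KN\omega$.

**Lemma 3.** *Take a normed space of $\mathcal H_{\mathcal W}$-valued functions that contains all $k_X(\cdot,x)v$. Suppose that on this space $\|\Pi\|\le1$, and that $N^*$ and $KNK^{-1}$ have norm at most $\eta\le1/5$. Then $\|\hat h-\hat g\|\le7\eta\|\hat g\|$.*

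*Proof.* By the representer theorem, $\hat h=\sum_jc_jk_X(\cdot,\tilde x_j)\hat\mu(\tilde x_j,\tilde z_j)$. Since $\hat\mu=t\,(I+N)\mu_z$, this equals $K(I+N)\omega$ for an $\mathcal E$-valued measure $\omega$.

Put $\psi=K\omega$. Then $\Pi\psi=\psi$ and $\|\hat h-\psi\|\le\eta\|\psi\|$. Also
$$\hat g-\psi=\Pi(\hat h-\psi)+N^*\hat h$$
has norm at most $(2\eta+\eta^2)\|\psi\|\le\|\psi\|/2$. So $\|\psi\|\le2\|\hat g\|$, and $\|\hat h-\hat g\|\le(3\eta+\eta^2)\|\psi\|\le7\eta\|\hat g\|$. ∎

### B.2 Proof of Theorem 1

Write $\epsilon=(d/n)^{1/4}=\lambda_1$ and $\|g\|_*^2=d^{-1}\sum_x\|g(x)\|^2$. By (4), $\|\mu_z^\vee\|\le C\sqrt d$.

Each treated cell $(x,z)$ has probability $1/(4d)$. By Chernoff's bound, with probability $1-o(1)$ all these cells have counts in $[n/8d,\,n/2d]$ in both samples. We work on this event.

**Step 1: the Stage 1 noise.** Fix $z$, and consider the treated observations with $z_i=z$. Let $\xi_i=\phi(w_i)-\mu_z$. Let $\Xi:\mathbb R^d\to\mathcal H_{\mathcal W}$ have columns $\Xi_x=\sum_{i:x_i=x}\xi_i$. We claim that
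$$\|\Xi\|_{\rm op}=O_p\big(\sqrt{n/d}\big).\tag{7}$$

Condition on all $(a_i,x_i,z_i)$. Split $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is the conditional mean of $\xi_i$ given $\langle\theta,w_i\rangle$, and split $\Xi$ accordingly. The $\xi_i'$ are independent and centered. Each is a $d^{-1/2}$-Lipschitz function of a scalar with second moment one. Hence $\mathbb E\|\Xi'\|_{\rm HS}^2\le n/d$.

Now condition also on the $\langle\theta,w_i\rangle$. The remaining coordinates are standard Gaussian. Put $\bar n=n/2d$. For a unit vector $v$, the function $\|\Xi''v\|$ is $\sqrt{\bar n/d}$-Lipschitz in these coordinates, and its mean is at most $\sqrt{\bar n}$. By Gaussian concentration, it exceeds $3\sqrt{\bar n}$ with probability at most $e^{-2d}$. A $\frac12$-net of size $5^d$ gives $\|\Xi''\|_{\rm op}\le6\sqrt{\bar n}$ with probability $1-o(1)$. This proves (7).

**Step 2: Stage 1 in closed form.** Keep $z$ fixed. Let $n_x$ be the cell counts, and put
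$$\Lambda=2n\lambda_1,\quad\gamma_x=\frac{n_x}{n_x+\Lambda},\quad\zeta_x=\frac{\Xi_x}{n_x+\Lambda},\quad\Gamma=\sum_x\gamma_x,\quad\zeta=\sum_x\zeta_x .$$
The normal equations say that $\hat\mu(x,z)=u+u_x$, where $u=\sum_xu_x$ and $\Lambda u_x=\sum_{i:x_i=x}(\phi(w_i)-\hat\mu(x,z))$. Thus $u_x=\gamma_x(\mu_z-u)+\zeta_x$. Summing over $x$ gives $u=(\Gamma\mu_z+\zeta)/(1+\Gamma)$. Hence $\hat\mu=t(\mu_z+\Delta)$ with
$$t(x,z)=\frac{\Gamma+\gamma_x}{\Gamma+1},\qquad\Delta(x,z)=\frac\zeta\Gamma+\Delta'_x,\qquad\Delta'_x=\frac{\zeta_x-\gamma_x\zeta/\Gamma}{t(x,z)} .$$

The $\gamma_x$ are within a factor $4$ of each other, so $(n_x+\Lambda)^{-1}=\gamma_x/n_x\le32\Gamma/n$. It follows that
$$0\le1-t(x,z)\le64\lambda_1,\qquad\|\zeta\|/\Gamma\le32\sqrt d\,\|\Xi\|_{\rm op}/n=O_p(n^{-1/2}).$$
Also $\gamma_x\le1/(4d\lambda_1)$. For large $d$ we have $t\ge1/2$, and the operator with columns $\Delta'_x$ satisfies
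$$\|\Delta'\|_{\rm op}\le2\Big(\frac{\|\Xi\|_{\rm op}}{\Lambda}+\frac{\|\zeta\|}{4\sqrt d\,\lambda_1\Gamma}\Big)=O_p\Big(\frac1{\lambda_1\sqrt{nd}}\Big)=O_p(\epsilon/d).$$
In particular $\max_{x,z}\|\Delta\|=O_p(\epsilon/\sqrt d)$ and $\max_x\|N(x)\|=O_p(\epsilon)$.

Split $N=\bar N+N'$ according to the two terms of $\Delta$. The part $\bar N$ is constant in $x$. It commutes with $K=\frac12(I+\mathbf 1\mathbf 1^\top)$ and has norm $O_p(\sqrt{d/n})$. For the other part, in the norm $\|\cdot\|_*$,
$$\|KN'K^{-1}\|\le\|(I+\mathbf 1\mathbf 1^\top)N'\|\le(1+\sqrt d)\sum_z\|\Delta'\|_{\rm op}\|\mu_z^\vee\|=O_p(\epsilon).$$
So Lemma 3 applies with $\eta=O_p(\epsilon)$.

**Step 3: Stage 2.** Let $\bar y(x,z)$ be the cell means in the second sample. Up to an additive constant, the Stage 2 loss is a sum of $(\bar y-\hat F)^2$ over cells, with weights at least $1/(8d)$.

Take $F^\circ=\bar y$ in (6). With probability $1-o(1)$, $\|h^\circ(x)\|\le C\sqrt d$ for all $x$, and so $\|h^\circ\|_{\mathcal H}^2\le2\sum_x\|h^\circ(x)\|^2\le Cd^2$. Comparing objectives gives
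$$d^{-1}\sum_{x,z}(\bar y-\hat F)^2\le C\lambda_2d^2=Cd/n .$$
The mean square of $\bar y-F$ over cells is also $O_p(d/n)$. Hence $\hat F/t-F$ has root mean square $O_p(\epsilon)$, and $\|\hat g-h\|_*=O_p(\epsilon\sqrt d)$. Since $\|h\|_*\le C\sqrt d$, Lemma 3 yields $\|\hat h-h\|_*=O_p(\epsilon\sqrt d)$.

Finally, $\sum_zF(\cdot,z)=0$, so
$$\hat h_0=\tfrac12\sum_z\big(\hat F/t-F-\langle\hat h,\Delta\rangle\big)(\cdot,z),\qquad\text{and}\qquad\|\hat h_0\|_2=O_p(\epsilon).$$
By (5), $\|\hat h-h\|_2^2\le\|\hat h_0\|_2^2+\|\hat h-h\|_*^2/d=O_p(\epsilon^2)$. The bound for $\beta[\hat h]$ follows from Lemma 1. ∎

### B.3 Proof of Theorem 4(i)

Take $t=1$, and write $e_j(x)=e^{\mathrm ijx}$. Subscripts $j$ and $m$ denote Fourier coefficients. Put $v_j=\langle j\rangle^{-s}/\sigma_j$. The weights $\langle j\rangle^s$, $\sigma_j^{-1/2}$ and $v_j$ are submultiplicative, and $v_j$ is the largest of the three.

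**Step 1: Stage 1.** Fix $z$, and let $I_i=\mathbb 1\{a_i=1,z_i=z\}$. Define
$$\bar\xi_j=\frac1n\sum_iI_ie_{-j}(x_i)(\phi(w_i)-\mu_z),\qquad\pi_j=\frac1n\sum_iI_ie_{-j}(x_i)-\tfrac14\mathbb 1\{j=0\}.$$
Both have second moment at most $1/n$. The normal equations are $\lambda_1\hat\mu=\frac1n\sum_iI_ik_X(\cdot,x_i)(\phi(w_i)-\hat\mu(x_i))$. In Fourier coordinates they read
$$(\lambda_1+\sigma_j/4)\Delta_j=-\lambda_1\mu_z\mathbb 1\{j=0\}+\sigma_j\Big(\bar\xi_j-\sum_m\pi_{j-m}\Delta_m\Big).$$
Recall that $\|\Delta\|_{\mathcal H}^2=\sum_j\|\Delta_j\|^2/\sigma_j$. By Cauchy–Schwarz,
$$\|\Delta_j\|\le4\lambda_1\mathbb 1\{j=0\}+4\sigma_jM_j(1+\|\Delta\|_{\mathcal H}),\qquad M_j=\frac{\|\bar\xi_j\|+(\sum_m\sigma_m|\pi_{j-m}|^2)^{1/2}}{\sigma_j+\lambda_1}.$$

As $\lambda_1=n^{-1/2}$, we have $\mathbb EM_j^2\le C\lambda_1^2/(\sigma_j+\lambda_1)^2$. This is bounded, and tends to zero for each $j$. By dominated convergence, $\sum_j\sigma_jM_j^2=o_p(1)$ and $\sum_j\langle j\rangle^{-s}M_j=o_p(1)$.

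The first fact gives $\|\Delta\|_{\mathcal H}\le4\lambda_1+o_p(1)(1+\|\Delta\|_{\mathcal H})$, so $\|\Delta\|_{\mathcal H}=o_p(1)$. Substituting back,
$$\sum_jv_j\|\Delta_j\|=o_p(1),\qquad\sum_j\|\Delta_j\|^2=O_p\Big(\frac1n\sum_j\frac{\sigma_j^2}{(\sigma_j+\lambda_1)^2}\Big)=O_p\big(n^{-1+1/(4r)}\big).\tag{8}$$
The last quantity is $O_p(J^{-2s})$, because $4r\ge2s+1$.

Multiplication by $e_j$ has norm at most $v_j$ on $H^s$ and on $\mathcal H$. The operator $Ke_jK^{-1}$ has norm $\sup_mv_m/v_{m+j}\le v_j$ on $H^s$. By (8), $N^*$ therefore has norm $o_p(1)$ on both spaces, and $KNK^{-1}$ has norm $o_p(1)$ on $H^s$.

**Step 2: Stage 2.** For functions of $(x,z)$, squared norms are summed over $z$. Let $F^\circ$ be the truncation of $F$ to frequencies $|j|\le J$, define $h^\circ$ by (6), and put $D=\hat F-F^\circ$. By Step 1, with probability $1-o(1)$,
$$\lambda_2\|h^\circ\|_{\mathcal H}^2\le C\sigma_J\|F^\circ\|_{\mathcal H}^2\le CJ^{-2s},\qquad\|D\|_{\mathcal H}\le C\|\hat h-h^\circ\|_{\mathcal H}.$$
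Let $\langle\cdot,\cdot\rangle_n$ be $1/n$ times the sum of products over treated units of the second sample. Comparing the objectives of $\hat h$ and $h^\circ$ gives
$$\|D\|_n^2+c\lambda_2\|D\|_{\mathcal H}^2\le2\langle\tilde y-F^\circ,D\rangle_n+CJ^{-2s}.\tag{9}$$

Put $q_j=\sigma_j/(\sigma_j+\lambda_2)$ and $S^2=\|D\|_2^2+\lambda_2\|D\|_{\mathcal H}^2=\sum_{j,z}|D_{j,z}|^2/q_j$. We have $q_j\le\min\{1,(\langle J\rangle/\langle j\rangle)^{2s}\}$, so $\sum_jq_j\le CJ$. Let $\tilde\pi_j$ be the analogue of $\pi_j$ for the second sample. Cauchy–Schwarz and Markov's inequality give
$$\big|\|D\|_n^2-\tfrac14\|D\|_2^2\big|\le S^2\max_z\Big(\sum_{j,m}q_jq_m|\tilde\pi_{j-m}|^2\Big)^{1/2}=S^2\,O_p(J/\sqrt n),$$
$$|\langle\tilde y-F^\circ,D\rangle_n|\le S\Big(\sum_{j,z}q_j\,|\langle\tilde y-F^\circ,e_j\mathbb 1_z\rangle_n|^2\Big)^{1/2}=S\,O_p\big(\|F-F^\circ\|_2+\sqrt{J/n}\big).$$
Since $J/\sqrt n\to0$ and $\|F-F^\circ\|_2+\sqrt{J/n}\le CJ^{-s}$, inequality (9) yields $S=O_p(J^{-s})$. Hence $\|\hat F-F\|_2=O_p(J^{-s})$. Moreover $\|D\|_{H^s}\le\langle J\rangle^sS$, so $\|\hat F\|_{H^s}=O_p(1)$.

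**Step 3: conclusion.** Lemma 3, applied on $H^s$, shows that $\|\hat h\|_{H^s}=O_p(1)$. Therefore $\sup|\hat h|\le\sup_x\|\hat h(x)\|=O_p(1)$. By (8), the function
$$\langle\hat h,\mu_z\rangle-F=\hat F-F-\langle\hat h,\Delta\rangle$$
has $L^2$ norm $O_p(J^{-s})$. This is the bound on $R(\hat h)^{1/2}$, and Lemma 1 gives the rest. ∎

## C. Single Sums and Moment Estimators

We repeatedly use a consequence of the Schur product theorem: if $M\succeq0$ has unit diagonal and $L\succeq cI$, then $M\odot L\succeq cI$.

### C.1 Proof of Theorem 2

Let $V$ be the span of the sections of $l$ at $2n$ independent draws from $Q$, and let $P_V$ be the $L^2(Q)$ projection onto $V$. Write $u_{f,\theta}(x,w)=f(x)\sin\langle\theta,w\rangle$, so that $B(g)=\langle g,u_{f,\theta}\rangle_{L^2(Q)}$.

Draw $f$ uniformly among balanced sign vectors, and draw $\theta$ independently among the coordinate vectors. As operators on $L^2$, the second moment of $f$ is at most $I/(d-1)$, and that of $\sin\langle\theta,\cdot\rangle$ is at most $I/(2d)$. Hence $\mathbb E\langle g,u_{f,\theta}\rangle^2\le\|g\|_2^2/d^2$ for every $g$. Summing over an orthonormal basis of $V$, we find a fixed pair $(f,\theta)$ with
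$$\mathbb E\|P_Vu_{f,\theta}\|_2^2\le2n/d^2 .$$

The law $\rho_{XW}$ has density at most $9/8$ with respect to $Q$. Generate the $(x_i,w_i)$ by rejection sampling from a sequence of draws from $Q$ whose first $2n$ terms define $V$. By Hoeffding's inequality, these $2n$ draws yield at least $n$ acceptances with probability at least $1-e^{-n/2}$. On that event every single sum lies in $V$, so $|B(\hat h)|\le\|\hat h\|_2\|P_Vu_{f,\theta}\|_2$. Markov's inequality gives the stated bound.

For (i), any bridge function $h$ satisfies
$$1=B(h)\le\|\hat h-h\|_2+o_p(1)\big(\|h\|_2+\|\hat h-h\|_2\big),$$
uniformly over single sums. Part (ii) follows from Lemma 1. ∎

### C.2 Proofs of Lemma 2 and Theorem 3

**Lemma 2.** The Gram matrix of $k_Al$ is at least $\lambda_{\min}(L)I$. So the minimum-norm interpolant of the $y_i$ has squared norm at most $\sum_iy_i^2/\lambda_{\min}(L)$. It has the smallest possible loss, so no minimizer has a larger norm. Restriction to $a=1$ does not increase the norm. ∎

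**Theorem 3(i).** We use Davidson and Szarek (2001, Theorem II.13): for $m\le m'$, the least singular value of an $m\times m'$ standard Gaussian matrix is below $\sqrt{m'}-\sqrt m-u$ with probability at most $e^{-u^2/2}$.

With probability $1-o(1)$, the following three statements hold.

1. Each stratum $x$ contains at most $d/4$ observations, by Chernoff's bound.
2. Every $|w_i|^2\le2d$, by the chi-square tail bound.
3. In each stratum, the matrix $(\langle w_i,w_j\rangle)$ is at least $\frac d{16}I$. This follows from the quoted bound with $u=\sqrt d/8$, applied to the $d-1$ coordinates orthogonal to $\theta$.

The rest of the argument is deterministic. Let $K_T$ be the Gram matrix, within one stratum, of the Gaussian kernel with matrix $T$. For $t'\le1/d$, the entries of $K_{t'I}$ are $e^{-t'|w_i|^2}e^{2t'\langle w_i,w_j\rangle}e^{-t'|w_j|^2}$. Every term in the power series of the middle factor is positive semidefinite. Keeping only the linear term gives
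$$K_{t'I}\succeq2t'e^{-4}\tfrac d{16}\,I .$$
Let $t=\lambda_{\min}(T)$ and $t'=\min(t,1/d)$. Then
$$K_T=K_{t'I}\odot K_{T-t'I}\succeq\frac{\min(td,1)}{8e^4}\,I .$$

In (4) we have $v\le\min(1,4\kappa t)$, and so $e^v-1\le8\kappa t$. Also $\det(I+4T)^{1/2}\ge1+2td$. Hence $\|\nu_1\|^2\le\frac{2\kappa}d\min(td,1)$, and
$$K_T\succeq\frac{d\,\|\nu_1\|^2}{16e^4\kappa}\,I .$$
Both sides are linear in the kernel, so the inequality extends to mixtures. The full Gram matrix dominates $\varrho$ times the block-diagonal matrix of within-stratum Gram matrices. Therefore
$$\lambda_{\min}(L)\ge\frac{\varrho\,d\,\|\nu_1\|^2}{16e^4\kappa}.\tag{10}$$

Now $B(\hat h)=\langle\hat h,m_f\otimes\nu_1\rangle_{\mathcal H}$, where $m_f=d^{-1}\sum_xf(x)\phi(x)$. As $f$ is balanced, $\|m_f\|^2=\varrho/d$. Lemma 2 and $|y_i|\le2$ give
$$B(\hat h)^2\le\frac{\varrho\|\nu_1\|^2}{d}\cdot\frac{4n}{\lambda_{\min}(L)}\le\frac{64e^4\kappa n}{d^2},$$
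and $8e^2<60$. The consequences follow from Lemma 1, since $\|\hat h_1-f\|_2\ge1-B(\hat h)$. ∎

**Theorem 3(ii).** Let $\bar y$ and $\mu_z+\Delta$ be the cell means of $y_i$ and $\phi(w_i)$, and put $\bar r=\bar y-\langle\hat h,\mu_z+\Delta\rangle$. With cell counts $n_{xz}$, the treated part of the PMMR objective is
$$\sum_{x,z}(n_{xz}/n)^2\,\bar r(x,z)^2+\lambda\sum_x\|\hat h(x)\|^2 .$$
By (7), $\max\|\Delta\|=O_p(\sqrt{d/n})$, so $\max_x\|N(x)\|=O_p(d/\sqrt n)=o_p(1)$. Formula (6), with $t=1$ and $F^\circ=\bar y$, gives a competitor with zero loss and squared norm at most $Cd^2$. Hence, with probability $1-o(1)$,
$$\|\hat h\|_*^2\le Cd,\qquad d^{-1}\sum_{x,z}\bar r^2\le C\lambda d^3=Cd^2/n .$$
Each of the three terms in $\langle\hat h,\mu_z\rangle-F=(\bar y-F)-\bar r-\langle\hat h,\Delta\rangle$ thus has root mean square $O_p(d/\sqrt n)$. Lemma 1 completes the proof. ∎

### C.3 Proof of Proposition 1

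Use the mirror coupling. Let $\Phi$ be the operator whose columns are the features $\phi(x_i,w_i)$ of the treated units, and put $M=\gamma\Phi\Phi^*+\gamma'I$. Both are the same in the two samples. By (10), $\Phi^*\Phi\succeq cI$ with probability $1-o(1)$.

Let $s_\pm=\sum_{i\le n}\phi(x_i,w_i)$ in the two samples, and identify $q$ with its vector of values on the treated units. Evaluating the inner maximum shows that $\hat q_\pm$ minimizes
$$\Omega(q)+\tfrac14\|M^{-1/2}(\Phi q-s_\pm)\|^2 .$$
Put $\delta=\hat q_+-\hat q_-$ and $E=\|M^{-1/2}\Phi\delta\|^2$. Adding the two first-order optimality inequalities gives $E\le\langle M^{-1}\Phi\delta,s_+-s_-\rangle$.

The range of $\Phi$ is invariant under $M$, and $M\succeq(\gamma c+\gamma')I$ on that range. Therefore $E\le\|s_+-s_-\|^2/(\gamma c+\gamma')$. On the other hand,
$$E=\delta^\top\Phi^*\Phi(\gamma\Phi^*\Phi+\gamma')^{-1}\delta\ge c\,|\delta|^2/(\gamma c+\gamma').$$
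Hence $|\delta|^2\le\|s_+-s_-\|^2/c$.

The difference $s_+-s_-$ is a sum of $n$ independent terms. Each has second moment at most $4/d$, because $\phi$ is $d^{-1/2}$-Lipschitz in $w$. Each has mean $\frac14m_f\otimes\nu_1$, whose norm is $O(1/d)$. So
$$|\delta|^2=O_p(n/d+n^2/d^2)=O_p(n^2/d^2).$$
With probability $1-o(1)$ every treated cell has at least $n/8d$ observations, and then $\int a\,\delta^2d\rho\le2|\delta|^2/n=O_p(n/d^2)$.

The treated arm has the same law for both values of $\tau$. By Lemma 1 and Cauchy–Schwarz, the two values of $\hat\beta_{\rm dr}$ differ by at most
$$\tfrac14|B(\hat h)|+\Big(R(\hat h)\int a\,\delta^2d\rho\Big)^{1/2}=o_p(1).$$
The two true effects differ by $1/4$, which proves the claim. ∎

### C.4 Proof of Theorem 4(ii) and (iii)

Let $\varsigma=n^{-3}$. By union bounds, with probability at least $1-3/n$ the $w_i$ are $\varsigma$-separated and $\max_i|w_i|\le2\sqrt{\log n}$. We work on this event.

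**Part (ii).** Let $\chi$ be a fixed smooth bump, rescaled so that $\chi(w_i)=1$ and its support lies in $(w_i-\varsigma,w_i+\varsigma)$. Since $\int e^{-|w-w'|}(\chi-\chi'')(w)\,dw=2\chi(w')$, every single sum satisfies
$$\int\hat h(x,w)\,(\chi-\chi'')(w)\,dw=2\alpha_i\,k_X(x_i,x).$$
The Gaussian density is at least $cn^{-2}$ on the support of $\chi$. Also $\int(\chi-\chi'')^2\le C\varsigma^{-3}$ and $\|k_X(x_i,\cdot)\|_2\ge1$. Cauchy–Schwarz gives $|\alpha_i|\le Cn^{11/2}\|\hat h\|_2$.

Now $\hat h_1=\sum_i\alpha_i\nu_1(w_i)k_X(x_i,\cdot)$ with $|\nu_1|\le1$. So its Fourier coefficients obey
$$|(\hat h_1)_j|\le Cn^{p+7}\sigma_j.\tag{11}$$

For the first claim take $f_j=\frac13\langle j\rangle^{-s-1}$, which gives $|f|\le1$ and $\|f\|_{H^s}\le1$. For the analytic kernel, the bound (11) is at most $f_j/2$ whenever $|j|\ge C'\log n$. By Lemma 1,
$$R(\hat h)\ge\frac1{32}\sum_{|j|\ge C'\log n}f_j^2\ge c\,(\log n)^{-2s-1}.$$

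For the ATE, let $m\ge1$ be the least integer at which the bound (11) is at most $\langle m\rangle^{-s}/4$. Then $m=O(\log n)$ for the analytic kernel, and $m=O(n^{(p+7)/(2r-s)})$ for the Sobolev kernel. Take $b(x)=\cos mx$ and $f=\langle m\rangle^{-s}b$. Then $\mathbb E[bf]=\langle m\rangle^{-s}/2$, while $|B(\hat h)|\le\langle m\rangle^{-s}/4$. Apply Lemma 1 with $u=\langle m\rangle^{-s}/4$.

**Part (iii).** The squared RKHS norm for $k_W$ is $\frac12\int(g^2+g'^2)$. Unit-height tent functions of half-width $\varsigma/2$ at the $w_i$ have disjoint supports, and each has squared norm at most $3/\varsigma$. So any vector $v$ has an interpolant of squared norm at most $3|v|^2/\varsigma$. This means that the Gram matrix of $k_W$ is at least $(\varsigma/3)I$.

The diagonal of $k_X$ is constant and at least one, so $L\succeq(\varsigma/3)I$ as well. Lemma 2 gives $\|\hat h\|_{\mathcal H}^2\le12n^4$, and hence $\|\hat h\|_2\le Cn^2\le n^3$ for large $n$. ∎

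## D. A Connection Between Single and Double Sums

**Proof of Proposition 2(i).** Let $\bar P$ be the expectation of the $L^2(Q)$ projection onto $\mathcal D_n$. Then $0\preceq\bar P\preceq I$ and $\operatorname{tr}\bar P\le n^2$. The eigenvectors of $\bar P$ with eigenvalue at least $1/2$ span a space $V$ of dimension $m\le2n^2$, and $I-\bar P\succeq\frac12(I-P_V)$. Hence, for every $h$,
$$\operatorname{dist}^2(h,V)\le2\,\mathbb E\operatorname{dist}^2(h,\mathcal D_n).$$

It remains to approximate $V$ by a space of single sums. Choose bounded functions $u_1,\dots,u_m$, each within $\delta/(2\sqrt m)$ of the corresponding member of an orthonormal basis of $V$. Choose a Borel injection $t:\mathcal X\times\mathcal W\to[0,1]$, and put $\psi_j=u_j+\epsilon\,t^{j-1}$.

At $m$ sample points $o_1,\dots,o_m$, the determinant $\det(\psi_j(o_i))$ is a polynomial in $\epsilon$. Its leading coefficient is a Vandermonde determinant, which is almost surely nonzero because $Q$ is atomless. By Fubini's theorem, some fixed $\epsilon\in(0,\delta/(2\sqrt m))$ makes the determinant almost surely nonzero.

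For $l(o,o')=\sum_j\psi_j(o)\psi_j(o')$, the single sums then include every $\psi_j$. Replacing the basis of $V$ by the $\psi_j$ moves $P_Vh$ by at most $\delta\|h\|_2$. ∎

**Proof of Proposition 2(ii).** This is the usual online-to-batch argument. Let $P_i$ be the RKHS projection onto the span of the first $i$ sections. Then
$$|(h-P_{i-1}h)(o_i)|=|(P_ih-P_{i-1}h)(o_i)|\le\|(P_i-P_{i-1})h\|_{\mathcal H}.$$
The squares of the right side sum to at most $\|h\|_{\mathcal H}^2$. The expected square of the left side is $\mathbb E\|h-P_{i-1}h\|_2^2$, which is at least $\mathbb E\operatorname{dist}^2(h,\mathcal S_n(l))$. Summing over $i\le n$ proves the claim. ∎
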